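# Three-Way Channels with a Fluctuating Weak Link: Capacity Approximation and the Limits of the Δ–Y Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaaban, Maier, Sezgin and Mathar showed that eight inequalities describe the capacity region of the reciprocal Gaussian three-way channel (3WC) within a constant gap, and that the same inequalities describe a Y-channel. This paper determines how much of their result survives when the weakest link cannot be predicted exactly. The gain of that link is multiplied by an i.i.d. factor, uniform on $[1-\delta,1]$ with $0<\delta\le 1/2$, which all users learn with unit delay. The other links are fixed, the SNRs satisfy $\Gamma_3\ge\Gamma_2\ge\Gamma_1\ge1$, and the encoders may adapt freely. The capacity region is characterized within $\log(1/\delta)+O(1)$ bits per message. It requires one new inequality, whose slope depends on the SNRs. Consequently, for every fixed $\delta$, the constant-gap equivalence with static Y-channels fails. Uniformly in $\delta$, the loss relative to the static region has order $\min\{\log^+(\delta^2\Gamma_1),\log(\Gamma_3/\Gamma_2)\}$, up to an additive constant.

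## I. Introduction

In a 3WC, three full-duplex users share one medium and exchange six private messages. Its capacity region was approximated in [1] by transforming the triangle into a star, the Y-channel of [2]. The transformation removes the weakest link. The interference on that link is either canceled by backward decoding or neutralized over the air.

Neutralization requires the gain of the link to be known before transmission. It is therefore natural to ask whether the result of [1] can be made robust. There is reason to hope so, since the users hear one another, and even outdated channel knowledge is valuable in broadcast channels [6]. We show that it cannot, and we find the region that takes its place.

Earlier work on the 3WC covers multicast messages under phase fading [3] and degrees of freedom (DoF) with multiple antennas [4], [5]. The closest model is that of [5], where one node is intermittently disconnected and the state is known strictly causally. That paper finds the sum-DoF and bounds the DoF region. For interference networks, [7] gives achievable DoF with full-duplex transmitters and delayed channel knowledge, and [9] treats limited cooperation under finite-precision knowledge. We know of no earlier approximation of the six-rate region of a 3WC with an unpredictable gain.

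The proof has three parts:

- identifying a signal that users 1 and 2 can both reconstruct;
- showing that this signal must occupy part of the reception of user 3; and
- constructing a layered scheme that meets the resulting bound without neutralization.

The second part uses the collision estimate behind aligned image sets [8], an argument of the same type as Kaufman's proof of the projection theorem [10]. We derive a single-letter form with constant loss, which applies to inputs that depend on all past gains and outputs. Noise is handled by the exact dithered quantizer of [11], [12]. The scheme builds on layering and pre-transmission from [1], decoding of sums [13], and retransmission of overheard interference [6].

Section II gives the model and Section III states the results. Sections IV and V prove the outer and inner bounds. Section VI determines the channel accuracy that the static region requires, and Section VII concludes.

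## II. Notation and System Model

### A. Notation

Logarithms are binary, $x^+=\max\{x,0\}$, and $X^t=(X(1),\dots,X(t))$. Constants in $O(\cdot)$ are absolute. For a rate tuple $\mathbf R$, the operation $(\mathbf R-a)^+$ acts on each coordinate, and $R_\Sigma$ is the sum of the six rates. Two regions are *within $a$* if this operation maps each into the other.

### B. System Model

The real-valued received signals are

$$
\begin{aligned}
Y_1&=2^nX_2+2^mX_3+Z_1,\\
Y_2&=2^nX_1+g\,2^kX_3+Z_2,\\
Y_3&=2^mX_1+g\,2^kX_2+Z_3,
\end{aligned}\tag{1}
$$

where $n\ge m\ge k\ge0$ are real. The noises are i.i.d. $\mathcal N(0,1)$, and each input has average power at most 1. In the notation of [1], the SNRs are $(\Gamma_3,\Gamma_2,\Gamma_1)=(4^n,4^m,4^k)$. The factors $g(t)$ are i.i.d. uniform on $[1-\delta,1]$, with $0<\delta\le1/2$, and are independent of the messages and noises.

User $j$ has a message $W_{ij}$ of rate $R_{ij}$ for each $i\ne j$. The six messages are independent and uniform, and $W_j$ denotes the two messages of user $j$. The input $X_j(t)$ is a function of $(W_j,Y_j^{t-1},g^{t-1})$. After $N$ channel uses, user $j$ decodes from $(W_j,Y_j^N,g^N)$. The capacity region $\mathcal C_\delta$ is the closure of the set of rates achievable with vanishing error probability.

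## III. Summary of the Main Results

Let $\mathcal P_0$ be the set of nonnegative tuples satisfying the eight inequalities

$$R_{31}+R_{32}\le m,\qquad R_{13}+R_{23}\le m,\tag{2a}$$

$$R_{12}+R_{13}+\max\{R_{23},R_{32}\}\le n,\tag{2b}$$

$$R_{21}+R_{31}+\max\{R_{23},R_{32}\}\le n,\tag{2c}$$

$$R_{21}+R_{23}+R_{13}\le n+m-k,\qquad R_{31}+R_{32}+R_{12}\le n+m-k.\tag{2d}$$

They imply $R_\Sigma\le2n$. By [1, Theorem 1], $\mathcal P_0$ is within an absolute constant of the capacity region of the static 3WC, in which $g\equiv1$. It is also within an absolute constant of the region of the static Y-channel whose users reach a common relay over reciprocal links of SNRs $(\Gamma_3\Gamma_2/\Gamma_1,\Gamma_3,\Gamma_2)$.

For $a\ge0$, define

$$\varphi_a(\mathbf R)=\min\Big\{1,\frac{n-m}{a}\Big\}\,(R_{31}+R_{32}-m+a)^+,$$

where the first factor is 1 if $a=0$. Let $\mathcal P$ consist of the tuples of $\mathcal P_0$ that satisfy

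$$R_\Sigma+\varphi_k(\mathbf R)\le2n.\tag{3}$$

Thus a sum-rate penalty applies once user 3 receives more than the $m-k$ bits that lie above the weak link.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for the channel (1):*

1. *if $\mathbf R\in\mathcal P$, then $(\mathbf R-C_0)^+\in\mathcal C_\delta$;*
2. *if $\mathbf R\in\mathcal C_\delta$, then $(\mathbf R-C_0-\log(1/\delta))^+\in\mathcal P$.*

The next result allows $\delta$ to decrease with the SNRs. Put

$$\nu=(k+\log\delta)^+,\qquad \beta=\min\{\nu,n-m\}.$$

**Theorem 2.** *Let $G\ge 0$ be the least number such that $(\mathbf R-G)^+\in\mathcal C_\delta$ for every $\mathbf R\in\mathcal P_0$. Then*

$$\beta/5-O(1)\le G\le O(\beta+1).$$

*Hence a family of channels (1) achieves the static region within a bounded gap if and only if $\min\{\delta^2\Gamma_1,\Gamma_3/\Gamma_2\}$ is bounded.*

**Corollary 1.** *Fix $\delta$, and let $n=2m$, $k=m$ and $m\to\infty$. The largest common rate of $W_{12},W_{21},W_{23},W_{32}$ stays within a constant of $4m/5$, compared with $m$ in the static 3WC. No choice of static reciprocal Y-channels has capacity regions within a bounded gap of $\mathcal C_\delta$.*

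## IV. Capacity Outer Bound

### A. A Deterministic Representation

An adaptive encoder may amplify its own noise. To account for this, we represent the noise exactly as quantization error [11], [12].

Let $\Delta$ be twice the norm of a standard Gaussian vector in $\mathbb R^3$, and let $U$ be independent and uniform on $[0,1)$. Define

$$Q(L)=\Delta\big(\lfloor L/\Delta+U\rfloor-U+\tfrac12\big).\tag{4}$$

For fixed $L$ and $\Delta$, the error $Q(L)-L$ is uniform on $[-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence the error is $\mathcal N(0,1)$ for every $L$. Both $\mathbb E\Delta$ and $\mathbb E\Delta^{-1}$ are finite.

Generate each $Y_i(t)$ by applying an independent copy of $Q$ to the noiseless received signal. The joint law of the messages, gains, inputs and outputs is unchanged. Let $\Omega$ collect all the variables $g,\Delta,U$. It is independent of the messages, and given $\Omega$, every signal is a function of the messages. Fano's inequality remains valid when $\Omega$ is added to the conditioning.

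**Lemma 1.** *Suppose that, given $F$, the variable $K$ takes finitely many values in a translate of $\Delta\mathbb Z$. Suppose that $\Delta$, the translate, $\hat K$ and $a\ge1$ are functions of $F$. Then*

$$H(K|F)\le\mathbb E\log a+\log\Big(1+\mathbb E\frac{|K-\hat K|}{a}\Big)+\mathbb E\log(1+3/\Delta)+1.$$

*Proof.* Put $\lambda=1+\mathbb E[|K-\hat K|/a]$. Give each grid point $y$ the weight $2^{-|y-\hat K|/(a\lambda)}$. The total weight is at most $1+3a\lambda/\Delta\le a\lambda(1+3/\Delta)$. Bound the entropy by the cross-entropy with the normalized weights. ∎

Fix a sequence of reliable codes. In the rest of this section, except in Lemma 2, **all entropies are conditioned on $\Omega$**. We write $\zeta_t$ for any term of size $O(1+\log(1+\sum_i\mathbb E|X_i(t)|))$. The power constraint and Jensen's inequality give $\sum_t\zeta_t=O(N)$. Fano terms are also absorbed into $O(N)$.

### B. Cut-set and Genie-aided Bounds

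We first check that the bounds of [1] remain valid. Let $a_{12}=n$, $a_{13}=m$ and $a_{23}=k$, with $a_{ij}=a_{ji}$. For distinct $i,j,l$, Lemma 1 gives, at time $t$,

$$H(Y_i)\le\max\{a_{ij},a_{il}\}+\zeta_t,\qquad H(Y_i|X_j)\le a_{il}+\zeta_t,$$

$$H(Y_j|Y_i,X_i,X_j)\le(a_{jl}-a_{il})^++\zeta_t.$$

For the last bound, estimate $X_l$ from $Y_i$ and $X_j$, and substitute the estimate into $Y_j$.

The two sums in (2a), multiplied by $N$, are at most $H(Y_3^N)+O(N)$ and $H(Y_1^N,Y_2^N|W_1,W_2)+O(N)$, respectively. By the chain rule, both are at most $Nm+O(N)$.

Next, Fano's inequality gives

$$
\begin{aligned}
N(R_{ij}+R_{il})&\le H(Y_i^N)-H(Y_i^N|W_i,W_j,W_{il})+O(N),\\
NR_{jl}&\le H(Y_i^N,Y_j^N|W_i,W_j,W_{il})+O(N).
\end{aligned}
$$

Adding these and using the chain rule yields

$$R_{ij}+R_{il}+R_{jl}\le\max\{a_{ij},a_{il}\}+(a_{jl}-a_{il})^++O(1).$$

The six orderings of the users give (2b)–(2d), up to $O(1)$.

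### C. A Bound from the Unpredictable Gain

The following lemma says that if the output of user 3 has small entropy, then it nearly determines the leading bits of $X_2$.

**Lemma 2.** *Let $(X_1,X_2,F)$ be independent of $\omega=(g,\Delta,U)$, with $(X_1,X_2)$ finitely valued given $F$. Let $Y=Q(2^mX_1+g2^kX_2)$. If $\beta>0$, then*

$$H(\lfloor2^\beta X_2\rfloor\,|\,Y,F,\omega)\le\frac\beta\nu H(Y|F,\omega)+\log(1+\mathbb E|X_2|)+O(1).$$

*Proof.* Let $\iota=-\log\Pr(Y|F,\omega)$, so that $\mathbb E\iota=H(Y|F,\omega)$. Let $X'$ be a conditionally independent copy of $X=(X_1,X_2)$ given $(Y,F,\omega)$. Write $\mu_F$ for the law of $X$ given $F$. Then

$$\mathbb E\big[2^{-\iota}|X_2-X_2'|\big]=\mathbb E\sum_{x,x'}\mu_F(x)\mu_F(x')\,|x_2-x_2'|\,\mathbf 1\{Y(x)=Y(x')\}.$$

Equal outputs require $|2^m(x_1-x_1')+g2^k(x_2-x_2')|<\Delta$. For $x_2\ne x_2'$, the probability of this event over $g$ is at most $2\Delta/(2^\nu|x_2-x_2'|)$. With $\bar X=\mathbb E[X_2|Y,F,\omega]$, Jensen's inequality therefore gives

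$$\mathbb E\big[2^{\nu-\iota}|X_2-\bar X|\big]\le2\,\mathbb E\Delta.\tag{5}$$

Apply Lemma 1 to the integer $K=\lfloor2^\beta X_2\rfloor$ with $a=2^{\beta\iota/\nu}$.

- If $\iota\le\nu$, take $\hat K=2^\beta\bar X$. Here $a\ge2^{\beta+\iota-\nu}$, because $\beta\le\nu$.
- If $\iota>\nu$, take $\hat K=0$. Here $a\ge2^\beta$.

In both cases, $|K-\hat K|/a\le1+2^{\nu-\iota}|X_2-\bar X|+|X_2|$. Now use (5). ∎

Assume that $\beta>0$. Reciprocity allows one signal to be written in three ways:

$$
\begin{aligned}
\tilde S&=2^mX_1+g2^{k-n}(Y_1-Z_1)\\
&=g2^kX_2+2^{m-n}(Y_2-Z_2)\\
&=g2^{m+k-n}X_3+(Y_3-Z_3).
\end{aligned}
$$

Each line equals $2^mX_1+g2^kX_2+g2^{m+k-n}X_3$. Put

$$S=\lfloor\tilde S\rfloor,\qquad B=\lfloor2^\beta X_2\rfloor,\qquad T=(B,S).$$

Lemma 1 gives, at each time $t$ and for every $i$,

$$H(S|X_i,Y_i)\le\zeta_t,\qquad H(Y_1|B)\le n-\beta+\zeta_t,\qquad H(Y_2|S,X_2)\le n-m+\zeta_t.\tag{6}$$

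The middle bound uses $m\le n-\beta$.

Let $V_i=(W_{jl},W_{lj})$ be the two messages that do not involve user $i$. Define

$$J_i=H(T^N|V_j,V_l).$$

This is the part of $T^N$ that user $i$ observes but does not need. Since $T^N$ is a function of the independent variables $V_1,V_2,V_3$,

$$H(T^N)=\sum_iI(T^N;V_i|V_1,\dots,V_{i-1})\le J_1+J_2+J_3.\tag{7}$$

Give $T^N$ to the decoder of user 1. Fano's inequality and (6) yield

$$
\begin{aligned}
N(R_{12}+R_{13})&\le H(Y_1^N,T^N|W_1)-J_1+O(N)\\
&\le\sum_tH(B(t)|T^{t-1})+N(n-\beta)-J_1+O(N).
\end{aligned}
$$

User 2 knows $B(t)$ before time $t$, so the same argument gives

$$N(R_{21}+R_{23})\le\sum_tH(S(t)|T^{t-1},B(t))+N(n-m)-J_2+O(N).$$

The two sums over $t$ add up to $H(T^N)$. By (7),

$$N(R_{12}+R_{13}+R_{21}+R_{23})\le N(2n-m-\beta)+J_3+O(N).\tag{8}$$

It remains to bound $J_3$. Let $F_t=(V_1,V_2,Y_3^{t-1},T^{t-1})$. The variables $F_t$, $X_1(t)$, $X_2(t)$ and the other components of $\Omega$ are jointly independent of the triple $(g,\Delta,U)$ that generates $Y_3(t)$. Thus Lemma 2 applies. Moreover, $F_t$ and $\Omega$ determine $X_3(t)$. Hence

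$$
\begin{aligned}
J_3&\le\sum_tH(Y_3(t),B(t),S(t)|F_t)\\
&\le(1+\beta/\nu)\sum_tH(Y_3(t)|F_t)+O(N)\\
&\le(1+\beta/\nu)\,H(Y_3^N|V_1,V_2)+O(N)\\
&\le(1+\beta/\nu)\,N(m-R_{31}-R_{32})+O(N).
\end{aligned}
$$

The last step is Fano's inequality at user 3. Substituting into (8) gives

$$R_\Sigma+\frac\beta\nu(R_{31}+R_{32}-m+\nu)\le2n+O(1).$$

Combining this with Section IV-B proves the next lemma. When $\beta=0$, the lemma follows from Section IV-B alone.

**Lemma 3.** *Every $\mathbf R\in\mathcal C_\delta$ satisfies (2) and $R_\Sigma+\varphi_\nu(\mathbf R)\le2n$, up to additive absolute constants.*

The first factor of $\varphi_a$ is at most 1 and is nonincreasing in $a$. Therefore

$$\varphi_k\le\varphi_\nu+k-\nu\le\varphi_\nu+\log(1/\delta).$$

Replacing $\mathbf R$ by $(\mathbf R-a)^+$ either makes a sum of rates zero or lowers it by at least $a$. This proves part 2 of Theorem 1.

## V. An Achievable Rate Region

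### A. Decomposition into Layers

Put

$$w=m-k,\qquad b=\min\{k,n-m\},\qquad c=k-b,\qquad e=n-m-b.$$

Note that $ce=0$. We divide the signals into the following layers, listed from the most significant to the least.

| Layer | Width | Written by | Read by |
|---|---|---|---|
| $L_1$ | $w$ | 1 | 2, 3 |
| $L_2$ | $b$ | 1, 2 | 1, 2, 3 |
| $L_3$ | $e$ | 1, 2 | 1, 2 |
| $L_4$ | $c$ | 1, 2, 3 | 1, 2, 3 |
| $L_5$ | $b$ | 1, 2, 3 | 1, 2 |
| $L_6$ | $w$ | 2, 3 | 1 |

The table describes *mode I*. In *mode II*, layers $L_4$ and $L_5$ are merged into one layer of width $k$, still called $L_5$, and user 3 reads only $L_1$.

Each layer carries words of a linear code over a prime field. In the *ideal network*, the rate of each code equals the width of its layer, and the following operations are available.

**(O1)** User 1 decodes the sum of the other users' words in each layer it reads. User 2 decodes $L_1,L_2,L_3$, and user 3 decodes $L_1$.

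**(O2)** In mode I, user 3 must know one of the two $L_2$ words, and it decodes the other. Layer $L_4$ carries a two-way exchange, either $2\leftrightarrow3$ or $1\leftrightarrow3$. The remaining user is silent in that layer.

**(O3)** In $L_5$, if user 2 knows the word of one of users 1 and 3, it decodes the word of the other. Beneath a $1\leftrightarrow3$ exchange, this requires removing the $L_4$ word of user 3 by (O4).

**(O4) Cleaning.** User 1 adds a mask to its $L_5$ word. Suppose that it then decodes the $L_4$ word of user 3, the $L_5$ word of user 3, or both. Having learned $g$, it computes their rounded contribution $I$ to $Y_2$. In the next block it sends user 2 the *cleaning word*

$$\text{mask}+I\pmod M,$$

where $M$ is the field size of $L_5$. User 2 subtracts this word, which removes both the mask and that interference, and then applies (O3). In the ideal network, a cleaning word has the size of an $L_5$ word.

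User 3 can compute $I$. It can therefore recover the mask from the cleaning word, and if the mask is zero, it knows the cleaning word in advance.

The Appendix proves the following lemma.

**Lemma 4.** *If $m$ exceeds an absolute constant, the channel (1) implements, with vanishing error probability, an ideal network with parameters $n'\ge m'\ge k'\ge0$. Each of $n',m',k',w',b'$ is at most its unprimed value and is within $O(1)$ of it.*

The main step is an exact allocation result, proved in the next two subsections.

**Proposition 1.** *The ideal network achieves every tuple in $\mathcal P$.*

### B. Pairing the Messages of User 3

Abbreviate

$$(p,q,r,s,u,v)=(R_{12},R_{21},R_{13},R_{31},R_{32},R_{23}).$$

The corresponding directions are $2\to1$, $1\to2$, $3\to1$, $1\to3$, $2\to3$ and $3\to2$. Define the slacks

$$\sigma_1=n-p-r-\max\{u,v\},\qquad\sigma_2=n-q-s-\max\{u,v\}.$$

Let $D=(s+u-w)^+\le k$. We use mode I for a fraction $\theta=D/k$ of the time, with $\theta=0$ if $k=0$. Inequality (3) becomes

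$$\sigma_1+\sigma_2+|u-v|\ge\theta b.\tag{9}$$

**Lemma 5.** *It suffices to prove Proposition 1 when $\pi:=\min\{u,v\}+\min\{r,s\}\ge\theta c$.*

*Proof.* While $\pi<\theta c$, change the rates at unit speed as follows.

1. If $u>v$ and $r>s$, lower $u$ and raise $p$ and $s$.
2. If $u<v$ and $r<s$, lower $v$ and raise $q$ and $r$.
3. If $u>v$ and $r\le s$, raise $v$.
4. If $u=v$ and $r<s$, raise $r$.

In the only remaining case, $\pi=s+u\ge\theta c$. The first two moves route traffic through user 1, and the last two add dummy traffic. A scheme for the new tuple therefore serves the old one. Every move preserves $s+u$ and raises $\pi$ at unit speed. The move changes at most twice, so we reach $\pi=\theta c$.

The tuple remains in $\mathcal P_0$:

- The sum $r+v$ is constant in moves 1 and 2. It equals $\pi\le m$ in moves 3 and 4.
- The slacks are constant, except for $\sigma_1$ in move 4. There, $\sigma_1=n-p-\pi\ge n-p-D\ge0$ by (2d).
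- In move 1, $q+r+v$ is constant and $p+s+u\le p+r+u\le n$. In the other moves, $p+s+u$ is constant and $q+r+v\le q+s+v\le n$.

Finally, $D\le s+\min\{u,v\}+|u-v|$, and

$$D\le n-p=\sigma_1+r+\min\{u,v\}+|u-v|.$$

At the endpoint, these give $\sigma_1+|u-v|\ge D-\pi=\theta b$. Thus (9) also holds. ∎

Fill $L_4$ with exchanges at total rate $\theta c$ in each direction. Use $2\leftrightarrow3$ exchanges first, and use $1\leftrightarrow3$ exchanges only when $u$ or $v$ is exhausted. From now on, $r,s,u,v$ denote the remaining rates.

### C. Allocating the Other Layers

A *unit* is one bit per channel use of a layer, averaged over time. Fractional allocations are obtained by dividing each block into finitely many sub-blocks.

Apart from $L_4$, users 1 and 2 each read $n_0=n-\theta c$ units. There are $k-\theta c$ units of $L_5$. There are $\tau=\theta b$ units of $L_2$ in mode I, which we call *shared*. The slacks, computed with $n_0$ and the remaining rates, are unchanged, as is $|u-v|$.

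Put $\ell=\min\{u,v\}$, $u_0=u-\ell$ and $v_0=v-\ell$. From (2) and (9),

$$s+u\le w+\tau\quad\text{(with equality if }\tau>0),\qquad r+v\le w+k-\theta c,\tag{10}$$

$$r\le w+\sigma_2+s+u_0,\tag{11}$$

$$j:=(\tau-u_0-\sigma_1)^+\le\min\{r+v,\ \sigma_2+v_0\}.\tag{12}$$

Here (11) is the first inequality of (2d). The two bounds in (12) come from the second inequality of (2d) and from (9).

If $u_0>\tau$, route the excess through user 1. This preserves the slacks and (10)–(12). We may therefore assume that $u_0\le\tau$.

User 3 has three kinds of *items* to send: $r$-symbols, unpaired $v$-symbols, and $v$-symbols paired with $u$-symbols. Their amounts are $r$, $v_0$ and $\ell$. For an item, let $\chi$ be the symbol of user 3. Let $\psi$ be its partner $u$-symbol, or zero if it has none.

**1) Direct transmission.** User 2 sends its unpaired $u$-symbols in $u_0$ shared units, and user 3 decodes them. In these units, user 1 sends only words known to user 3.

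**2) Echoing.** Select $j$ items, taking unpaired $v$-symbols first, then $r$-symbols, and then pairs. Let $j_r$ and $j_\ell$ be the amounts of the last two kinds. By (12), $j_r+j_\ell\le\sigma_2$.

Each selected item takes one $L_5$ unit and one shared unit. In the $L_5$ unit, user 1 sends no data, user 3 sends $\chi$, and user 2 sends $\alpha+\psi$, where $\alpha$ is a $p$-symbol. User 2 decodes $\chi$, and user 1 decodes $\alpha+\psi+\chi$.

User 2 later sends $\psi+\chi$ in the shared unit. User 1 then recovers $\alpha$, and also $\chi$ if the item is an $r$-symbol. If the item is a pair, user 1 is silent in the shared unit and user 3 recovers $\psi$. Otherwise, user 3 already knows the word of user 2, so user 1 can broadcast in that unit.

**3) Other shared units.** At most $\sigma_1$ shared units remain. In them, user 2 is silent and user 1 broadcasts.

**4) Other items.** Each remaining item takes one unit of $L_6$ or $L_5$. Fill $L_6$ first, giving priority to $r$-symbols. The total use of $L_5$ is $\max\{j,r+v-w\}$, which is at most $k-\theta c$ by (10) and $j\le\tau$.

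Users 2 and 3 send $\psi$ and $\chi$, and user 1 decodes their sum. The three kinds of items are completed as follows.

- For a pair, user 1 broadcasts the sum, which delivers both symbols. If the unit is in $L_5$, it also carries a $q$-symbol, which user 2 decodes after learning $\chi$.
- An unpaired $v$-symbol in $L_6$ is forwarded with the $q$-symbols. In $L_5$, user 1 sends no data and user 2 decodes the symbol directly.
- An $r$-symbol has already been delivered. The amount of these symbols in $L_5$ is $\rho=(r-j_r-w)^+$. We clean $\rho_1=\min\{\rho,s+u_0\}$ of their units, which then also carry $q$-symbols. User 1 sends no data in the others.

User 1 must broadcast $s+\ell-j_\ell$ symbols. It has $w+\tau-u_0-j_\ell$ units for this purpose, in $L_1$ and among the shared units. These suffice by (10).

**5) Delivering the cleaning words.** We also clean every $L_5$ unit beneath a $1\leftrightarrow3$ exchange. There are at most $\tau$ such units. If there are any, then $\ell=0$, and (10) gives $s+u_0\ge\tau$.

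Place the $\rho_1$ cleaned items beneath these exchanges as far as possible. One cleaning word then serves both purposes, so at most $s+u_0$ cleaning words are needed.

Up to $s$ of them use an $s$-symbol as the mask, and are broadcast in place of that symbol. The others use the zero mask and are sent by user 1 in the units of step 1. Cleaning therefore takes no additional units.

**6) Counting the remaining capacity.** Every remaining opportunity is used for $p$-symbols or $q$-symbols. The number of units read by user 1 that cannot carry a $p$-symbol is

$$\tau+r+v-j\le u_0+\sigma_1+r+v=n_0-p.$$

The corresponding number for user 2 and the $q$-symbols is

$$s+u+v_0+(j_r+j_\ell+\rho-\rho_1).$$

The expression in parentheses is at most $\sigma_2$. If $\rho=\rho_1$, this was shown in step 2. Otherwise some $r$-symbols were not echoed, so $j_\ell=0$. The expression then equals $r-w-s-u_0$, and (11) applies. The total is thus at most $s+u+v_0+\sigma_2=n_0-q$.

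All six rates fit. The scheme is also causal. Sums, forwarded symbols and cleaning words are sent one block after the original transmission, and echoes are sent two blocks after it. No cleaning word depends on an echo. The initial and final blocks cost a vanishing fraction of the rate. This proves Proposition 1. ∎

### D. Achievable Rate Region

If $m=O(1)$, all rates involving user 3 are $O(1)$, and two-way communication between users 1 and 2 suffices. Otherwise, take the parameters of Lemma 4.

Let $\mathbf R\in\mathcal P$ and $\mathbf R'=(\mathbf R-C_0)^+$. For a sufficiently large absolute $C_0$, the tuple $\mathbf R'$ satisfies the primed version of (2), and its excess $D'=(R'_{31}+R'_{32}-w')^+$ is at most $\min\{D,k'\}$. If $k'=0$, the primed penalty vanishes. Otherwise,

$$\frac{b'D'}{k'}\le\frac{b\,(D'+k-k')}{k}\le\frac{bD}{k}+k-k'.$$

Either $\mathbf R'=0$ or its sum is at least $C_0$ below $R_\Sigma$. Hence the primed version of (3) also holds. Proposition 1 now proves part 1 of Theorem 1.

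## VI. Necessity of Accurate Channel Knowledge

### A. Lower Bound in Theorem 2

The tuple with $R_{12}=R_{21}=n-m$, $R_{23}=R_{32}=m$ and $R_{13}=R_{31}=0$ lies in $\mathcal P_0$. After subtracting $G$, its sum is at least $2n-4G$, and its penalty $\varphi_\nu$ is at least $\beta-G$. Lemma 3 gives $5G\ge\beta-O(1)$.

### B. Upper Bound in Theorem 2

On $\mathcal P_0$ we have $\varphi_k\le b$. Theorem 1 therefore gives $G\le b+C_0\le n-m+C_0$. It remains to prove $G=O(\nu+1)$. Since $b\le k\le m$, we may assume $k>2$ and $m>2C_0$.

Fix $\mathbf R\in\mathcal P_0$. By [1, Theorem 1], the tuple $(\mathbf R-O(1))^+$ is achievable on the static 3WC with power $1/2$ and noise variance 2. Take such a code of length $N$, and run $K$ independent copies in parallel, as in [14].

After step $t$, user 2 knows the deviation $E=(g-1)2^kX_2(t)$ in each copy, and $|E|\le2^\nu|X_2(t)|$. It sends $Q(E)$ to user 3, using (4) with fresh common randomness. Then $Y_3-Q(E)$ is exactly the output of the static channel with noise variance 2. User 3 does the same for user 2, and user 1 adds unit-variance Gaussian noise to its own output.

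By Lemma 1 and source coding across the copies, these descriptions require $NK(\nu+O(1))$ bits in each direction. Send them between the steps, using Theorem 1 at the tuple $\mathbf R^*\in\mathcal P$ given by

$$R^*_{12}=R^*_{21}=(n-2m)^+,\qquad R^*_{23}=R^*_{32}=m,\qquad R^*_{13}=R^*_{31}=0.$$

During these intervals, users 1 and 2 exchange fresh data. The intervals occupy a fraction $O((\nu+1)/m)$ of the time. In them, each useful rate is at most $2m+C_0$ below its target. The overall loss is $O(\nu+1)$.

Random outer codes across the copies make the error probability vanish as $K\to\infty$. By Fano's inequality, their rate cost vanishes as $N\to\infty$. A user stops transmitting if it would exceed its power budget, which has vanishing probability by the law of large numbers. Finally, fix a good realization of the auxiliary randomness. This proves Theorem 2. ∎

### C. Proof of Corollary 1

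Let the four rates equal $R$, and set the other two to zero. Then (2) reduces to $R\le m$, while (3) becomes $5R\le4m$. Theorem 1 gives the first assertion.

Suppose that some static Y-channels stay within a bounded gap of $\mathcal C_\delta$. Up to constants, they achieve $R_{12}=2m$, and separately $R_{23}=m$. By the cut-set bound, their link SNRs are at least a constant multiple of $(4^{2m},4^{2m},4^m)$.

Users can weaken their links by attenuating their inputs and adding noise. By the Y-channel part of [1, Theorem 1], these channels therefore achieve the common rate $m$, up to a constant. This contradicts the first assertion as $m\to\infty$. ∎

## VII. Conclusion

For each fixed level of unpredictable fluctuation on the weakest link, nine inequalities describe the capacity region of the 3WC within a constant gap. The static region of [1] remains achievable within a bounded gap exactly when the fluctuation is at the noise level or the two stronger links are comparable. Outside these regimes, adaptation and perfect delayed channel knowledge cannot replace neutralization.

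Two questions remain open. When $\delta$ vanishes with the SNRs, Theorem 2 gives the order of the loss, but we have not shown that the region of Lemma 3 is achievable within an absolute constant. Our scheme also uses the fact that the two stronger links are fixed, and the region when all three links fluctuate is not determined here.

## Appendix: Proof of Lemma 4

### A. Codes

Fix $\kappa>0$ and a prime $M$. Since $\sum_{z\in\mathbb Z^N}2^{-\|z\|_1}=3^N$, fewer than $2^{(2\kappa+2)N}$ integer vectors have $\ell_1$ norm at most $2\kappa N$.

Choose a uniform parity-check matrix over $\mathbb F_M$ with $\lceil(2\kappa+2)N/\log M\rceil$ rows. By the union bound, some such matrix annihilates none of their nonzero reductions modulo $M$. The resulting linear code corrects every integer error of $\ell_1$ norm at most $\kappa N$. For large $N$, its rate is at least $\log M-2\kappa-3$.

For a layer of width $a\ge1$, choose a prime $M\in(2^{a-1},2^a]$. For $a<1$, put $M=1$. With $\gamma=2\kappa+4$, the layer supports rate $(a-\gamma)^+$, and subcodes give lower rates. Layers of rate zero are left empty.

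We show below that every decoding step has an integer error of magnitude at most $\kappa_0(1+|Z_i(t)|)$, where $\kappa_0$ is absolute and independent of $\gamma$. Taking $\kappa=2\kappa_0$ then makes decoding reliable, by the law of large numbers. No independence between errors and codewords is needed.

### B. Signals

Assume $m\ge3\gamma$. Let $\bar w,\bar b,\bar c,\bar e$ be the widths associated with

$$(\bar n,\bar m,\bar k)=(n-3\gamma,\ m-3\gamma,\ (k-3\gamma)^+).$$

Use these widths, but enlarge $L_1$ by $3\gamma$.

At each time, user $i$ forms a mixed-radix integer $\xi_i$ from its layers. Each digit lies in $\{0,\dots,M-1\}$, and its place value is the product of the moduli of that user's lower layers. Thus $\xi_1<2^n$, $\xi_2<2^{\bar n}$ and $\xi_3<2^{\bar m}$. The inputs $2^{-n}\xi_1$, $2^{-n}\xi_2$ and $2^{-m}\xi_3$ meet the power constraint, and

$$
\begin{aligned}
Y_1&=\xi_2+\xi_3+Z_1,\\
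Y_2&=\xi_1+g2^{k-m}\xi_3+Z_2,\\
Y_3&=2^{m-n}\xi_1+g2^{k-n}\xi_2+Z_3.
\end{aligned}
$$

Both terms containing $g$ are less than $2^{\bar k}$. If $k<3\gamma$, layers $L_2,L_4,L_5$ are empty. Below, $\asymp$ denotes equality within an absolute factor.

### C. Decoding

**User 1.** The digits of $\xi_2$ and $\xi_3$ in a common layer have the same place value. Divide by that value, round, and reduce modulo $M$. Higher layers vanish, and lower layers contribute less than 2 before rounding. The code then recovers the sum of the words.

**User 3.** The received place value of $L_1$ is $\asymp2^{\bar k}$. Both words of $L_2$ have place value $\asymp2^{\bar c}$. If $L_4$ is nonempty, then $\bar e=0$, and its place value is $\asymp1$ for either sender. At each of these layers, all lower layers contribute at most a constant multiple of its place value. Under (O2), only one word per layer is unknown. Successive subtraction, scaling and rounding give the required error bound.

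**User 2.** The place values of $L_1,L_2,L_3$ are at least a constant multiple of $2^{\bar k}$, so these layers are decoded in the same way. In a $2\leftrightarrow3$ exchange, the $L_4$ word has place value $\asymp2^{\bar b}$, and the lower layers contribute $O(2^{\bar b})$. This word is decoded and subtracted too.

For $L_5$, reduce $Y_2$ modulo its field size $M$. All higher layers of user 1 vanish. After subtracting the known contributions and any cleaning word, user 2 has

$$d_1+\eta d_3+\varepsilon\pmod M,\qquad|\varepsilon|\le2+|Z_2|.$$

Here $d_1$ is the unmasked digit of user 1, and $d_3$ is the digit of user 3, or zero if it was cleaned. The known coefficient is $\eta=g2^{k-m}M_6\in(1/4,1]$, where $M_6$ is the modulus of $L_6$.

If $d_3$ is known, subtract its contribution and round. If $d_1$ is known, subtract it and choose the digit $\hat d$ for which $\eta\hat d$ is nearest to the observation modulo $M$. Then $\eta(\hat d-d_3)$ is within $2|\varepsilon|$ of $0$ or of $\pm M$. In the first case, $|\hat d-d_3|\le8|\varepsilon|$. In the second, $M-|\hat d-d_3|\le2|\varepsilon|$. Either way, the error is congruent to an integer of magnitude at most $8|\varepsilon|$.

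This establishes (O1)–(O4).

### D. Rates

Use the rates $a'=(\bar a-\gamma)^+$ for $a\in\{w,b,c,e\}$. In the merged layer, use rate $b'+c'\le(\bar k-\gamma)^+$.

A cleaning word exceeds the size of an $L_5$ word by at most $2\gamma$ bits per channel use. The enlarged $L_1$ has at least $2\gamma$ spare bits, which carry this excess to users 2 and 3.

Put $k'=b'+c'$, $m'=w'+k'$ and $n'=m'+b'+e'$. Since $c'e'=0$, we have $b'=\min\{k',n'-m'\}$. These are therefore the parameters of an ideal network, and they satisfy the stated bounds. ∎
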